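# The Price of Balance: From Iteration Counts to Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data balancing rescales an empirical table toward known marginals. Liu, Mehta, Pal, and Harchaoui bounded its mean squared error, for $n$ observations and $k$ iterations, by a reduced variance $\sigma_k^2/n$ plus $\tilde O(k^6/n^{3/2})$. We improve this remainder to $\tilde O(k/n^2)$ under a weaker condition on $n$. We also prove a bound that is uniform in $k$ and needs no spectral gap. For near-uniform marginals on $m$ symbols and $k\gtrsim\log^3 n$, matching examples show that the worst-case error is $1/n+\min\{1,m^2\min(k,m^2)/n^2\}$ up to logarithmic factors.

## 1 Introduction

Fitting a table to prescribed row and column sums is an old device of survey statistics (Deming and Stephan, 1940). Liu et al. (2024) recognized it inside several self-supervised learning methods and explained its benefit as variance reduction. The operation is nonlinear, so the benefit comes with a higher-order error. We determine how large that error can be.

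Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with known positive marginals $(P_X,P_Y)$. Let $m=\max\{|\mathcal X|,|\mathcal Y|\}$, and let $p_\star$ be the smallest marginal probability. Starting from the empirical measure $P_n$ of $n\ge2$ independent draws, $k$ alternating rescalings give a measure $P_n^{(k)}$. For a test function $h$, set
$$\varphi=P(h),\qquad \varphi_n^{(k)}=P_n^{(k)}(h),\qquad \mathrm{MSE}_k=\mathbb E(\varphi_n^{(k)}-\varphi)^2 .$$
We normalize $\|h\|_\infty\le1$ throughout. Theorem 1 of Liu et al. (2024), in the explicit form of their Appendix D.4, states that
$$\mathrm{MSE}_k\le \frac{\sigma_k^2}{n}+\tilde O\Big(\frac{k^6m^4}{p_\star^4\,n^{3/2}}\Big)\qquad\text{for } n\gtrsim \frac{m\log n}{p_\star^2},\tag{1}$$
where $\sigma_k^2\le\operatorname{Var}(h)$ is defined in Sec. 3. For uniform marginals, this remainder is below $1/n$ only when $n\gg k^{12}m^{16}$.

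**Contributions.** Theorem 1 gives the two-sided remainder $\tilde O(km/(p_\star n^2))$ whenever $n\gtrsim\log n/p_\star$. Theorem 2 controls the nonlinear error for all $k$ at once, with no assumption on the dependence between $X$ and $Y$. Theorem 3 gives matching lower bounds. For near-uniform marginals, the requirement $n\gg k^{12}m^{16}$ thus becomes $n\gg m^2\min(k,m^2)$, up to logarithms. This is sharp once $k\gtrsim\log^3n$.

## 2 Data Balancing on Sparse Tables

We first describe the distributions on which balancing is most costly. The explanations here are informal, and the proofs are in Appx. E.

Regard the support of $P$ as a bipartite graph. Join two hubs $x_0\in\mathcal X$ and $y_0\in\mathcal Y$ by $M+1$ internally disjoint paths, and number the edges of each path starting from $x_0$.

- The *main path* has $2D+1$ edges, each of mass $w=1/(4D+2)$.
- Each of the $M$ *side paths* has $2r+1$ edges. Its odd edges have a small mass $\epsilon$. Its even edges have the mass $\beta$ that makes the total mass one.

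Let $h$ be $+1$ on odd edges of the main path, $-1$ on its even edges, and $0$ elsewhere. The marginal constraints push any mass lost by the side paths onto the main path, where $h$ counts it $2D+1$ times.

**Example 1: Noisy side paths.** Take $r=1$ and $\epsilon=1/(MD^2)$. Balancing roughly replaces the two light counts on each side path by their geometric mean, losing mass of order $1/n$. After about $D^2$ iterations, the error is of order $MD/n$.

**Example 2: Broken side paths.** Take $r\approx\log_2n$ and $\epsilon=1/(2n)$. The sample typically misses an edge of every side path. Balancing reroutes the entire mass $M\epsilon$, and the error is again of order $MD/n$.

With $M\approx m$ and $D\approx\min(\sqrt k,m)$, both examples suggest the rate proved below.

## 3 Theoretical Analysis of the Remainder

**Preliminaries.** We use the setting of Liu et al. (2024). Put $P_n^{(0)}=P_n$. Obtain $P_n^{(k)}$ by multiplying $P_n^{(k-1)}$ by $P_X/P^{(k-1)}_{n,X}$ for odd $k$, and by $P_Y/P^{(k-1)}_{n,Y}$ for even $k$. If the sample has an empty row or column, set $P_n^{(k)}=P_n$.

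Let $\mu_k$ be conditional expectation under $P$, given $X$ for odd $k$ and given $Y$ for even $k$. Define
$$\mathcal C_k=I-\mu_k,\qquad h_{1,k}=\mathcal C_1\cdots\mathcal C_kh,\qquad \sigma_k^2=P(h_{1,k}^2).$$
Let $s\in[0,1]$ be the maximal correlation of $X$ and $Y$, that is, the second singular value of the conditional mean operator. Let $\sigma_\infty$ be the $L^2(P)$ distance from $h$ to the *additive* functions $u(x)+v(y)$. The nonlinear error is
$$R_k=\varphi_n^{(k)}-\varphi-(P_n-P)(h_{1,k}).$$

**From Information Projections to Second-Order Bounds.** The power $k^6$ in (1) comes from accumulating errors over iterations. We instead use an exact entropy identity to bound $\mathrm{KL}(P_n\|P_n^{(k)})$ in one step. A smoothing estimate for the operators $\mu_k$ then shows that the iterations amplify this quantity by at most $\tilde O(\sqrt k)$.

**Theorem 1.** *There is an absolute constant $C$ such that, if $n\ge C\log n/p_\star$, then for all $k\ge1$,*
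$$\Big|\mathrm{MSE}_k-\frac{\sigma_k^2}{n}\Big|\le C\,\frac{k\,m\log^6n}{p_\star\,n^2}.$$
*If also $n(1-s)\ge Cm\log n/p_\star$, the factor $k$ on the right can be replaced by $\min\{k,1/(1-s)\}$.*

Some condition like $n\gtrsim\log n/p_\star$ is unavoidable. For uniform marginals, order $m\log m$ observations are needed just to fill every row.

**From Spectral Gaps to Flows.** The difference between two rescalings of one table is a flow without cycles. Its total mass is therefore at most $2m$ times the mass of its marginals. This fact takes the place of a spectral gap.

**Theorem 2.** *There is an absolute constant $C$ such that, if $n\ge C\log n/p_\star$, then for all $k\ge1$,*
$$\Big|\sqrt{\mathrm{MSE}_k}-\frac{\sigma_k}{\sqrt n}\Big|\le(\mathbb ER_k^2)^{1/2}\le C\min\{\sqrt k,m\}\sqrt{\frac m{p_\star}}\;\frac{\log^4n}{n}.$$
*Moreover, $0\le\sigma_k^2-\sigma_\infty^2\le4m^2/k$.*

The theorem allows zero cells, arbitrarily small cells, and $s=1$. It also covers samples for which no rescaling has both target marginals.

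**From Upper Bounds to Thresholds.** The examples of Sec. 2 attain these bounds. Write $K=\min(k,m^2)$. Let $\mathcal P_m$ be the class of distributions with at most $m$ symbols per variable and $p_\star\ge1/(2m)$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $k\ge C\log^3n$ and $Cm\log n\le n\le m^2K/(C\log^3n)$, then some $P\in\mathcal P_m$ and some $h$ with $\|h\|_\infty\le1$ satisfy*
$$\mathrm{MSE}_k-\frac{\sigma_k^2}{n}\ge c\min\Big\{1,\frac{m^2K}{n^2\log^3n}\Big\}.$$

**Corollary 4.** *For $m\ge2$, $n\ge Cm\log n$, and $k\ge C\log^3n$, up to powers of $\log n$,*
$$\sup_{P\in\mathcal P_m,\ \|h\|_\infty\le1}\mathrm{MSE}_k\ \asymp\ \frac1n+\min\Big\{1,\frac{m^2\min(k,m^2)}{n^2}\Big\}.$$

On $\mathcal P_m$, Theorem 1 gives the remainder $\tilde O(km^2/n^2)$. By Theorem 3, neither the power of $k$ nor that of $m$ can be lowered. Early stopping can also be essential. For $k\ge m^2$ and $m\log n\ll n\le m^2/\log^{3/2}n$, balancing can have constant error, while the sample mean has error at most $1/n$.

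**Related Work.** The closest result is (1). We take the operators $\mathcal C_k$ and the first-order term from Liu et al. (2024), and Lemma 9 is a rearrangement of their recursion. Bickel et al. (1991) established asymptotic efficiency with known marginals. Albertus and Berthet (2019) analyzed finitely many iterations, with constants exponential in $k$. Newey and Smith (2004) showed that the higher-order bias of exponential tilting can grow with the number of constraints.

Landa (2020) and Duan et al. (2026) prove concentration for fully scaled random matrices with positive means. He (2026) bounds the convergence time of the deterministic algorithm through a spectral gap. These works do not address the statistical error as a function of $k$.

Several of our tools are known. The monotonicity and telescoping of marginal divergences are standard (Altschuler et al., 2017; Nutz, 2021). Lemma 5 is the usual cut argument for electrical currents (Lyons and Peres, 2016). Lemma 7 draws on the analyticity of symmetric Markov semigroups (Stein, 1970) and on entropy bounds for gradients (Benjamini et al., 2015). We prove the versions we need.

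## 4 Conclusion

For near-uniform marginals, the worst-case squared nonlinear error of balancing grows linearly in the number of iterations and saturates by about $m^2$ iterations. We have not optimized the logarithms, and we do not claim that the factor $m/p_\star$ is sharp for very uneven marginals. Misspecified marginals are a natural next question.

# Appendix

## A Notation

The symbols $\lesssim$ and $\asymp$ hide absolute constants. We assume $n\ge C\log n/p_\star$ with $C$ large. In particular, $n$ is large and $m\le1/p_\star\le n$.

| Symbol | Meaning |
|---|---|
| $L,\ \lambda,\ \gamma$ | $\log n,\ \ L/n,\ \ 1-s$ |
| $\nu,\ \xi,\ Q_\ell$ | $P_n-P,\ \ d\nu/dP,\ \ P_n^{(\ell)}$ |
| $V$ | the disjoint union of $\mathcal X$ and $\mathcal Y$ |
| $\pi(v),\ P_n(v)$ | marginal masses of $v\in V$ under $P$ and $P_n$ |
| $\nabla f(x,y)$ | $f(x)-f(y)$, for $f:V\to\mathbb R$ |
| $\lvert f\rvert_1,\ \lvert f\rvert_\pi^2,\ \operatorname{osc}f$ | $\sum_v\lvert f(v)\rvert,\ \ \sum_v\pi(v)f(v)^2,\ \ \max f-\min f$ |
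| $\lVert\cdot\rVert_2,\ \lVert\cdot\rVert_{\rm rms}$ | norm of $L^2(P)$; root mean square over the sample |
| $\Pi$ | orthogonal projection of $L^2(P)$ onto the additive functions |
| $\psi(t)$ | $e^t-1-t$ |

The additive functions are exactly the functions $\nabla f$. A function $a$ of one variable satisfies $\|a\|_\infty\le p_\star^{-1/2}\|a\|_2$.

## B Linear Operators and Smoothing

We will use the Poincaré inequality
$$\gamma\min_c|f-c|_\pi^2\le\|\nabla f\|_2^2.\tag{2}$$
To verify it, center $f$ separately on $\mathcal X$ and on $\mathcal Y$. Bound the correlation of the two centered parts by $s$, and take $c$ midway between the two means.

**Lemma 5.** *Let $\rho$ be a signed measure on $\mathcal X\times\mathcal Y$. Suppose that some $f$ satisfies $\rho(e)\nabla f(e)>0$ whenever $\rho(e)\ne0$. Then $\|\rho\|_1\le2m(\|\rho_X\|_1+\|\rho_Y\|_1)$.*

*Proof.* There are at most $2m$ nonempty level sets $U=\{f\ge t\}$. For each of them, $\rho(e)\nabla\mathbf 1_U(e)\ge0$ on every cell. The cells cut by $U$ therefore have total absolute mass $\rho(\nabla\mathbf 1_U)\le\|\rho_X\|_1+\|\rho_Y\|_1$. Every cell charged by $\rho$ is cut by some $U$. ∎

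The lemma applies in particular to $\rho=G\cdot P$ for additive $G$.

For a function $g$ and a horizon $k$, set $g_{k+1}=g$. For $\ell=k,\dots,1$, define
$$a_\ell[g]=\mu_\ell g_{\ell+1},\qquad g_\ell=g_{\ell+1}-a_\ell[g]=\mathcal C_\ell\cdots\mathcal C_kg.$$
By Pythagoras, $\sum_\ell\|a_\ell\|_2^2\le\|g\|_2^2$. For $\ell<k$, the function $a_\ell$ has mean zero. For $\ell\le k-2$ we have $\mu_\ell g_{\ell+2}=0$, so
$$a_\ell=-\mu_\ell a_{\ell+1},\qquad\|a_\ell\|_2\le s\|a_{\ell+1}\|_2.\tag{3}$$
Apply Cauchy–Schwarz either to all terms, or to blocks of length $\lceil1/\gamma\rceil$, whose sums decay geometrically by (3). This gives
$$\sum_\ell\|a_\ell[g]\|_2\lesssim\sqrt{\min(k,1/\gamma)}\,\|g\|_2.\tag{4}$$

**Lemma 6.** *We have $h_{1,k}=(I-\Pi)h+\Pi h_{1,k}$ and $\|\Pi h_{1,k}\|_2\le\min\{1,2m/\sqrt k\}$.*

*Proof.* The identity holds because $h-h_{1,k}$ is additive. The bound $1$ follows by contraction.

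Take an additive $g$ with $\|g\|_2\le1$, and put $G=\mathcal C_k\cdots\mathcal C_1g$. Then $G$ is additive and $\mu_kG=0$. As in (3), the $k$ norms $\|\mu_{j+1}\mathcal C_j\cdots\mathcal C_1g\|_2$, $1\le j\le k$, are nonincreasing. Their squares sum to at most one, so $\|\mu_{k+1}G\|_2\le k^{-1/2}$. Lemma 5 gives $P(gh_{1,k})=P(Gh)\le P|G|\le2m/\sqrt k$. ∎

**Lemma 7.** *Let $\Lambda_k=1+\sum_{\ell\le k}\|a_\ell[h]\|_\infty$. Then*
$$\Lambda_k\lesssim\min\{L^{3/2}\sqrt k,\ mL^2\log(2k)\}.$$
*If $\gamma\ge1/n$, then also $\Lambda_k\lesssim L^2/\sqrt\gamma$.*

*Proof.* Clearly $\|a_k\|_\infty\le1$. Fix $\ell<k$ and put $j=k-\ell$. Let $v$ be a value of the variable on which $a_\ell$ depends. Define $u_0=\mathbf 1_v/\pi(v)$ and $u_i=\mu_{\ell+i}u_{i-1}$. These are probability densities with respect to $P$, bounded by $n$. By (3) and self-adjointness,
$$|a_\ell(v)|=|P(hG)|\le P|G|,\qquad G:=u_{j-1}-u_j .$$
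The function $G$ is additive, with $\mu_kG=0$ and $\mu_{k-1}G=u_{j-1}-u_{j+1}$.

*Step 1: $\omega_j:=P|u_{j-1}-u_{j+1}|\lesssim L^2/j$.* On functions of the variable of $v$, the operator $T=\mu_\ell\mu_{\ell+1}$ is Markov and self-adjoint, with spectrum in $[0,1]$. For such a function $b$ with $|b|\le1$, consider the polynomial
$$q(z)=\big[(T+z(I-T))^{i+1}b\big](v).$$
On $[0,1]$ the operator is Markov, so $|q|\le1$. On the complex unit disc its eigenvalues have modulus at most one, so $|q|\le\sqrt n$. By Cauchy's estimate, every coefficient of $q$ has modulus at most $\sqrt n$. The truncation of $q$ at degree $N=\lceil\log_2n\rceil$ is thus bounded by $2$ on $[0,\frac12]$.

Markov's polynomial inequality says that a polynomial of degree at most $N$, bounded by $B$ on an interval of length $l$, has derivative bounded by $2N^2B/l$ there. Hence
$$(i+1)\,|[T^i(I-T)b](v)|=|q'(0)|\le8N^2 .$$
Since $u_{2i}=T^iu_0$, duality gives $\omega_{2i+1}\le8N^2/(i+1)$. Contraction in $L^1(P)$ gives $\omega_{2i+2}\le\omega_{2i+1}$.

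*Step 2: three bounds on $P|G|$.* First, Lemma 5 gives $P|G|\le2m\omega_j\lesssim mL^2/j$.

Second, $(a-b)^2\le(a+b+2)(a-b)\log\frac{1+a}{1+b}$ for $a,b\ge0$. By Cauchy–Schwarz and the two conditional means of $G$,
$$(P|G|)^2\le4P\Big(G\log\frac{1+u_{j-1}}{1+u_j}\Big)=4P\big((u_{j-1}-u_{j+1})\log(1+u_{j-1})\big)\lesssim\frac{L^3}{j}.$$

Third, $P|G|\le\|u_{j-1}-1\|_2\le s^{j-1}\sqrt n$.

Summing the first two bounds over $j$ proves the first claim. For the last claim, use the second bound for $j\le\lceil2L/\gamma\rceil$ and the third for larger $j$. ∎

## C From Information Projections to an Entropy Identity

Suppose that
$$|\log(P_n(v)/\pi(v))|\le1/8\quad\text{for all }v\in V.\tag{5}$$
Write $Q_\ell=e^{d_\ell}Q_{\ell-1}$, where $d_\ell$ depends only on the variable fitted at step $\ell$. Then
$$Q_\ell=e^{F_\ell}P_n,\qquad F_\ell=\sum_{j\le\ell}d_j=\nabla f_\ell .$$
Here $f_\ell$ is the sum of the odd-indexed $d_j$ on $\mathcal X$, and minus the sum of the even-indexed $d_j$ on $\mathcal Y$. For $\ell\ge1$, one marginal of $Q_\ell$ is exact. The other has density $e^{-d_{\ell+1}}$ with respect to $\pi$.

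**Lemma 8.** *Under (5), $\|d_\ell\|_\infty\le1/4$ and $P(d_\ell)\asymp\|d_\ell\|_2^2$. Furthermore,*
$$|f_\ell|_\pi^2\lesssim\ell P(F_\ell),\qquad\|d_\ell\|_2^2\lesssim P(F_j)/j\quad(2\le j\le\ell),\tag{6}$$
$$P_n(\psi(F_\ell))+P(F_\ell)=-\nu(F_\ell).\tag{7}$$

*Proof.* For $\ell\ge2$, the function $e^{-d_{\ell+1}}$ is a conditional mean of $e^{d_\ell}$ under $Q_{\ell-1}$. For $\ell=1$ there is an extra factor $P_{n,Y}/P_Y$. This proves the uniform bound.

Since $P(e^{-d_\ell})=1$, we have $P(d_\ell)=P(\psi(-d_\ell))\asymp\|d_\ell\|_2^2$. Cauchy–Schwarz now gives the first part of (6).

The symmetrized KL divergence between $Q_\ell$ and $Q_{\ell-1}$ is $J_\ell=P(d_\ell(1-e^{-d_\ell}))\asymp\|d_\ell\|_2^2$. For $\ell\ge2$, the same divergence between their marginals in the other variable is $J_{\ell+1}$. Data processing gives $J_{\ell+1}\le J_\ell$, and the second part of (6) follows by averaging.

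Finally, $P_n(e^{F_\ell})=1$ gives $P_n(\psi(F_\ell))=-P_n(F_\ell)$, which is (7). ∎

## D Statistical Analysis of Balancing Estimators

### D.1 Expansion of the Estimation Error

Define the linear functional
$$\Psi_\ell(b)=P_n(\psi(F_\ell)b)+\nu(F_\ell b).$$
Expanding $e^{F_\ell}=1+F_\ell+\psi(F_\ell)$ gives $(Q_\ell-P)(b)=\nu(b)+P(F_\ell b)+\Psi_\ell(b)$.

**Lemma 9.** *Under (5), for every $g$,*
$$P(F_kg)=\nu(\mathcal C_1\cdots\mathcal C_kg-g)-\sum_{\ell\le k}\Psi_\ell(a_\ell[g]).\tag{8}$$
*Consequently,*
$$R_k=\Psi_k(h)-\sum_{\ell\le k}\Psi_\ell(a_\ell[h]).\tag{9}$$

*Proof.* Step $\ell$ fits the variable of $a_\ell$, so $(Q_\ell-P)(a_\ell)=0$. That is, $P(F_\ell a_\ell)=-\nu(a_\ell)-\Psi_\ell(a_\ell)$. Also $P(d_jg_j)=0$, because $\mu_jg_j=0$. Therefore
$$\sum_\ell P(F_\ell a_\ell)=\sum_jP\big(d_j(g-g_j)\big)=P(F_kg).$$
This proves (8). Substituting (8) into the expansion of $(Q_k-P)(h)$ gives (9). ∎

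### D.2 Technical Tools

Fix a deterministic family $\mathcal B$ of at most $n+2$ functions bounded by $1$. We always include the constant $1$ and $h$.

**Lemma 10.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim n^{-7}$ on which (5) and the following hold. For every $g:V\to[-1,1]$ with at most $N$ nonzero values, every $b\in\mathcal B$, and $U\in\{b\nabla g,\ b(\nabla g)^2\}$,*
$$|\nu(U)|\lesssim\sqrt{\lambda N\,P_n(U^2)}+\lambda N.\tag{10}$$
*With $N=2m$, (10) also holds for every one-variable function $b$ bounded by $1$.*

*Proof.* Condition (5) follows from Chernoff's bound and a union bound.

For a fixed $U$ with $|U|\le4$ and any $t>0$, apply Bernstein's inequality to $U$ and to $U^2$. With probability at least $1-4e^{-t}$,
$$|\nu(U)|\lesssim\sqrt{tP(U^2)/n}+t/n,\qquad P(U^2)\lesssim P_n(U^2)+t/n.$$
Restrict the values of $g$, and those of $b$ in the one-variable case, to the grid $n^{-1}\mathbb Z$. For each $1\le N\le2m$, this leaves at most $n^{O(N)}$ functions $U$. Take $t$ to be a large multiple of $NL$ and use a union bound.

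Rounding toward zero does not enlarge supports, and it changes $U$ uniformly by $O(1/n)$. The term $\lambda N$ absorbs this error. ∎

The next lemma removes the restriction to bounded potentials.

**Lemma 11.** *On $\mathcal E$, for every $f:V\to\mathbb R$ and $b\in\mathcal B$,*
$$|\nu(b\nabla f)|\le\tfrac12P_n(\psi(\nabla f))+C\lambda(m+|f|_1).$$

*Proof.* Let $[f]_t$ be $f$ clipped to $[-t,t]$. Write $f=\sum_{i\ge0}2^ig_i$, where $g_0=[f]_1$ and $g_i=2^{-i}([f]_{2^i}-[f]_{2^{i-1}})$ for $i\ge1$. Each $g_i$ is bounded by $1$. For $i\ge1$, it vanishes where $|f|\le2^{i-1}$. The support sizes $N_i$ thus satisfy $\sum_i2^iN_i\le2m+4|f|_1$.

Each $g_i$ is a nondecreasing function of $f$, so $\sum_i2^i|\nabla g_i|=|\nabla f|$. Hence
$$\sum_i2^i(\nabla g_i)^2\le|\nabla f|\min\{2,|\nabla f|\}\lesssim\psi(\nabla f).$$
By (10), for any $\eta>0$ we have $|\nu(b\nabla g_i)|\le\eta P_n((\nabla g_i)^2)+C_\eta\lambda N_i$. Multiply by $2^i$, sum, and take $\eta$ to be a small constant. ∎

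### D.3 Analysis of the Higher-Order Term

Put $k_0=\lfloor p_\star/\lambda\rfloor$, so that $2\le k_0\le n$.

**Proposition 12.** *On $\mathcal E$, for all $\ell\le k_0$ and $b\in\mathcal B$,*
$$P_n(\psi(F_\ell))+P(F_\ell)+|\Psi_\ell(b)|\lesssim\lambda m .$$
*For $k\le k_0$, we have $\|R_k\|_{\rm rms}\lesssim\Lambda_k\lambda m$.*

*Proof.* By Cauchy–Schwarz, (6), and $\ell\le p_\star/\lambda$,
$$\lambda|f_\ell|_1\le\lambda\sqrt{2m/p_\star}\,|f_\ell|_\pi\lesssim\sqrt{\lambda m\,P(F_\ell)}.$$
Insert this and Lemma 11 into (7):
$$\tfrac12P_n(\psi(F_\ell))+P(F_\ell)\lesssim\lambda m+\sqrt{\lambda m\,P(F_\ell)}.$$
Both terms on the left are nonnegative, so each is $O(\lambda m)$. Then $\lambda|f_\ell|_1\lesssim\lambda m$ too, and Lemma 11 bounds $\Psi_\ell(b)$.

For the last claim, let $\mathcal B$ contain the nonzero $a_\ell[h]$, normalized to have supremum norm one. Then (9) gives $|R_k|\lesssim\Lambda_k\lambda m$ on $\mathcal E$. On $\mathcal E^c$, use $|R_k|\le2+\|h_{1,k}\|_\infty\le3\Lambda_k$. ∎

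### D.4 Proof of Main Results

**Proof of Theorem 2.** The first inequality is the triangle inequality, since $\|\nu(h_{1,k})\|_{\rm rms}=\sigma_k/\sqrt n$. The claim about $\sigma_k^2-\sigma_\infty^2$ follows from Lemma 6. Put $\delta=\lambda\sqrt{m/p_\star}\ge\lambda m$. By Lemma 7 and $k_0\le n$, it suffices to prove
$$\|R_k\|_{\rm rms}\lesssim\big(\Lambda_{\min(k,k_0)}+\min\{\sqrt k,m\}\big)\delta.\tag{11}$$
Proposition 12 covers $k\le k_0$. For $k>k_0$, put $\rho=Q_k-Q_{k_0}$, so that
$$R_k=R_{k_0}+\rho(h)-\nu(h_{1,k}-h_{1,k_0}).$$

On $\mathcal E$, (6) and Proposition 12 give $\|d_\ell\|_2^2\lesssim\lambda m/k_0\lesssim\delta^2$ for all $\ell\ge k_0$. The marginals of $\rho$ therefore have densities of $L^2(\pi)$ norm $O(\delta)$, and $|f_k-f_{k_0}|_\pi\lesssim k\delta$.

Since $\rho=(e^{\nabla(f_k-f_{k_0})}-1)Q_{k_0}$, Lemma 5 gives $\|\rho\|_1\lesssim m\delta$. Pinsker's inequality gives
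$$\|\rho\|_1^2\le\mathrm{KL}(Q_k\|Q_{k_0})+\mathrm{KL}(Q_{k_0}\|Q_k)=\rho\big(\nabla(f_k-f_{k_0})\big)\lesssim k\delta^2 .$$
On $\mathcal E^c$, use $|\rho(h)|\le2$.

Finally, Lemma 6 and $1/n\lesssim k_0\delta^2$ give
$$\|\nu(h_{1,k}-h_{1,k_0})\|_{\rm rms}\lesssim n^{-1/2}\min\{1,m/\sqrt{k_0}\}\lesssim\min\{\sqrt k,m\}\,\delta .$$
This proves (11). ∎

**Proof of Theorem 1.** Take $\tau=k$ for the first assertion and $\tau=1/\gamma$ for the second. Put $\theta^2=\tau\lambda m/p_\star$ and $T_1=\nu(h_{1,k})$. We have
$$\mathrm{MSE}_k-\sigma_k^2/n=2\mathbb E[T_1R_k]+\mathbb ER_k^2,\qquad\|T_1\|_{\rm rms}\le n^{-1/2}.$$
It suffices to bound both terms on the right by $O(L^5\theta^2/n)$.

Let $c_0$ be a small absolute constant. If $\tau=k$ and $\theta>c_0$, then (11) and Lemma 7 give $\|R_k\|_{\rm rms}\lesssim L^2\theta/\sqrt n$, which is enough. If $\tau=1/\gamma$, the extra hypothesis ensures $\theta\le c_0$. So assume $\theta\le c_0$ from now on. Then $\tau\le n$, and $\Lambda_k\lesssim L^2\sqrt\tau$ by Lemma 7.

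*Step 1: the potentials stay small.* We claim that on $\mathcal E$, for all $\ell\le k$,
$$\operatorname{osc}f_\ell\lesssim\theta,\qquad P_n(F_\ell^2)+P(F_\ell^2)\lesssim\lambda m.\tag{12}$$
The second bound holds whenever $\operatorname{osc}f_\ell\le1$. Indeed, subtract a constant so that $|f_\ell|\le1$. Then (7) and Lemma 11 bound $P_n(F_\ell^2)\asymp P_n(\psi(F_\ell))$, and (10) with $U=F_\ell^2$ bounds $P(F_\ell^2)$.

If $\tau=k$, then $k\le k_0$. By (6) and Proposition 12, $\|f_\ell\|_\infty^2\le|f_\ell|_\pi^2/p_\star\lesssim\theta^2$.

If $\tau=1/\gamma$, use induction from $f_0=0$. When $\operatorname{osc}f_{\ell-1}\le\frac12$, Lemma 8 gives $\operatorname{osc}f_\ell\le1$. Then (2) yields $(\operatorname{osc}f_\ell)^2\lesssim\lambda m/(\gamma p_\star)=\theta^2$, so $\operatorname{osc}f_\ell\le\frac12$ for small $c_0$. This proves (12).

Call $b$ *admissible* if $b=h$ or if $b$ is a one-variable function bounded by $1$. By (10) and (12), on $\mathcal E$,
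$$|\Psi_\ell(b)|\lesssim\lambda m\quad\text{for all admissible }b.\tag{13}$$
As in Proposition 12, it follows that $\mathbb ER_k^2\lesssim\Lambda_k^2\lambda^2m^2$.

*Step 2: quadratic approximation.* Let $\bar F_\ell=(\mathcal C_\ell\cdots\mathcal C_1-I)\xi$. This function is additive and depends linearly on $\nu$. Put $G_\ell=F_\ell-\bar F_\ell$. Identity (8) at horizon $\ell$ says that $P(G_\ell g)=-\sum_{j\le\ell}\Psi_j(a_j[g])$ for every $g$. By (13) and (4), on $\mathcal E$,
$$\|G_\ell\|_2\lesssim\lambda m\sqrt{\tau/p_\star}=\theta\sqrt{\lambda m}.\tag{14}$$
Define the following quadratic forms in $\nu$:
$$\bar\Psi_\ell(b)=\tfrac12P(\bar F_\ell^2b)+\nu(\bar F_\ell b),\qquad\bar R=\bar\Psi_k(h)-\sum_\ell\bar\Psi_\ell(a_\ell[h]).$$
For a deterministic admissible $b$, dropping the index $\ell$,
$$\Psi(b)-\bar\Psi(b)=P_n\big((\psi(F)-\tfrac12F^2)b\big)+\tfrac12\nu(F^2b)+\tfrac12P\big((F^2-\bar F^2)b\big)+\nu(Gb).$$
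On $\mathcal E$, each of the first three terms is $O(\theta\lambda m)$:

- The first is $O(P_n|F|^3)$, so (12) applies.
- For the second, center $f_\ell$, divide it by a suitable multiple of $\theta$, and use (10) and (12).
- The third is at most $\|G\|_2(2\|F\|_2+\|G\|_2)$ in absolute value, so (12) and (14) apply.

For the fourth, let $(\chi_i)$ be an orthonormal basis of the additive functions, and put $Z_b^2=\sum_i\nu(b\chi_i)^2$. Then $|\nu(Gb)|\le\|G\|_2Z_b$ and $\mathbb EZ_b^2\le2m/n$. Combining (9), (14), and Minkowski's inequality,
$$\|(R_k-\bar R)\mathbf 1_{\mathcal E}\|_{\rm rms}\lesssim\Lambda_k\theta\lambda m.\tag{15}$$

*Step 3: cancellation in the cross term.* The product $T_1\bar R$ is a cubic form in $\nu=n^{-1}\sum_i(\delta_{(X_i,Y_i)}-P)$. The summands are independent and centered, so only terms with three equal indices survive in expectation. Thus $\mathbb E[T_1\bar R]$ is $n^{-2}$ times the same expectation for a sample of size one.

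For any sample size, $|T_1|\le\Lambda_k$ and $\|\bar F_\ell\|_2\le2\|\Pi\xi\|_2=2Z_1$. Hence $|\bar\Psi_\ell(b)|\le2Z_1^2+2Z_1Z_b$, which has expectation at most $8m$ at sample size one. We obtain
$$|\mathbb E[T_1\bar R]|\le8\Lambda_k^2m/n^2.\tag{16}$$

*Step 4: the complement of $\mathcal E$.* The increments $\bar F_j-\bar F_{j-1}$ are one-variable functions. The first two are bounded by $2/p_\star$. As in (3), each later one has $L^2$ norm at most $s$ times that of its predecessor. So $\|\bar F_\ell\|_\infty\lesssim\tau p_\star^{-3/2}\le n^{5/2}$ for every sample, and $|R_k|+|\bar R|\lesssim\Lambda_kn^5$. It follows that $\mathbb E[|T_1(R_k-\bar R)|\mathbf 1_{\mathcal E^c}]\lesssim\Lambda_k^2/n^2$.

Together with Step 1, (15), and (16), this gives
$$|\mathbb E[T_1R_k]|+\mathbb ER_k^2\lesssim\frac{\Lambda_k\theta\lambda m}{\sqrt n}+\Lambda_k^2\lambda^2m^2\lesssim\frac{L^5\theta^2}{n}.$$
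The last step uses $\Lambda_k\lesssim L^2\sqrt\tau$ and $\tau\lambda^2m^2\le\theta^2\lambda$. ∎

## E Lower Bounds

We use the distributions of Sec. 2, with $m$ now an upper bound on the alphabet sizes. We fix constants $c_1,C_1$, then $c_2$, and finally the constant $C$ of Theorem 3. The hypotheses give $n\le m^4$. So $m/L$, $n/(mL)$, and $K/L^3$ are as large as we wish when $C$ is large.

Both constructions satisfy $D\le m/4$, $Mr\le m/2$, and $Mr\beta\ge1/4$. Each alphabet then has $1+D+Mr\le m$ symbols. Every symbol touches an edge of mass $w$ or $\beta$, and both are at least $1/(2m)$. Thus $P\in\mathcal P_m$.

For a distribution $Q$ on the graph, let $t_i$ be the value of $Q-P$ on the first edge of path $i$, where $i=0$ is the main path. Let $\eta=\sum_v|Q(v)-\pi(v)|$, and let $\eta_i$ be the part of this sum over the interior vertices of path $i$. Summing marginal errors with alternating signs, the $j$th edge $e$ of path $i$ satisfies the first bound below. The second is the marginal error at $x_0$.
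$$|(-1)^{j-1}(Q-P)(e)-t_i|\le\eta_i,\qquad\Big|\sum_{i=0}^Mt_i\Big|\le\eta.\tag{17}$$

### E.1 Broken Side Paths

**Proposition 13.** *Under the hypotheses of Theorem 3, suppose $k\ge C_1nL^2/m$. Then some $P\in\mathcal P_m$ gives $\varphi_n^{(k)}-\varphi\gtrsim\min\{1,m\sqrt K/(nL)\}$ with probability at least $1/2$.*

*Proof.* Choose
$$r=\lceil\log_2n\rceil,\quad M=\Big\lfloor\frac m{2r}\Big\rfloor,\quad\epsilon=\frac1{2n},\quad t_*=M\epsilon\asymp\frac m{nL},\quad D=\big\lfloor c_1\min\{\sqrt K,1/t_*\}\big\rfloor .$$
For small $c_1$ we have $t_*\le w$. Call the edges of mass $\epsilon$ light and the others heavy. With probability at least $1/2$, all of the following hold.

- Every side path has an unsampled light edge. By a union bound, this fails with probability at most $M(n\epsilon)^{r+1}\le m/n$.
- Condition (5) holds, and $P_n\ge P/2$ on heavy edges, by Chernoff's bound.
- $\sum_{\rm heavy}(P_n-P)^2/P+P_n(\text{light})\lesssim m/n$, by Markov's inequality.

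Define $Q^*$ to be $0$ on light edges and $\beta+\epsilon$ on heavy side edges. On the main path, let it be $w+t_*$ on odd edges and $w-t_*$ on even edges. It has the marginals of $P$, so
$$P(F_k)=Q^*(F_k)=\mathrm{KL}(Q^*\|P_n)-\mathrm{KL}(Q^*\|Q_k).$$
Using $a\log(a/b)-a+b\le(a-b)^2/b$, we get
$$P(F_k)\le\sum_{\rm heavy}\frac{(Q^*-P_n)^2}{P_n}+P_n(\text{light})\lesssim D^2t_*^2+\frac mn .$$
By (6), the marginal error of $Q_k$ satisfies $\eta^2\lesssim(D^2t_*^2+m/n)/k$. So $\eta\le t_*/6$ when $c_1$ is small and $C_1$ is large.

Since $Q_k$ vanishes on unsampled edges, (17) gives $t_i\le-\epsilon+\eta_i$ for $i\ge1$. Thus $t_0\ge t_*-2\eta$, and
$$(Q_k-P)(h)\ge(2D+1)(t_*-3\eta)\ge Dt_*.\qquad∎$$

### E.2 Noisy Side Paths

**Proposition 14.** *Under the hypotheses of Theorem 3, suppose $k<C_1nL^2/m$. Then some $P\in\mathcal P_m$ gives $\varphi_n^{(k)}-\varphi\gtrsim m\sqrt K/(nL^{3/2})$ with probability at least $1/25$.*

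*Proof.* Choose
$$r=1,\quad M=\lfloor m/2\rfloor,\quad D=\lfloor c_2\sqrt K/L^{3/2}\rfloor,\quad\epsilon=\frac1{MD^2},\quad\zeta=\frac1{n\epsilon}=\frac{MD^2}n .$$
Then $\beta/\epsilon\asymp D^2$ and $k/D^2\ge L^3$. The quantity $\zeta L\le c_2^2C_1$ is small by the choice of $c_2$. The quantities $D$, $M$, and $M\zeta$ are large by the choice of $C$.

*Step 1: a good sample.* Let $\xi_{i1},\xi_{i2},\xi_{i3}$ be the values of $\xi$ on side path $i$. Put
$$W_i=\sqrt{\frac{(1+\xi_{i1})(1+\xi_{i3})}{1+\xi_{i2}}},\qquad Y_0=\sum_{e\text{ main}}h(e)\log(1+\xi(e)).$$
We claim that, with probability at least $1/25$,
$$\|\xi\|_\infty\le\tfrac1{10},\qquad\|\xi\|_2^2\lesssim\frac mn,\qquad|Y_0|\le\frac\zeta{40},\qquad\frac1M\sum_iW_i\le1-\frac\zeta{20}.\tag{18}$$
When $\|\xi\|_\infty\le\frac1{10}$, the identity $\sqrt{ab}=\frac{a+b}2-\frac12(\sqrt a-\sqrt b)^2$ and Taylor's formula give
$$W_i\le1+\frac{\xi_{i1}+\xi_{i3}-\xi_{i2}}2-\frac{(\xi_{i1}-\xi_{i3})^2}{10}+O\big(\xi_{i2}^2+|\xi_{i2}|(|\xi_{i1}|+|\xi_{i3}|)\big).$$
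Average this over $i$. The linear term is centered with variance $O(\zeta/M)$. The last term has expectation $O(\zeta/D)$. Similarly, $|Y_0|\le|\nu(h)|/w+\sum_{\rm main}\xi(e)^2$, and the right side has expectation $O(\sqrt{\zeta/M}+\zeta/M)$. Also $\mathbb E\|\xi\|_2^2\lesssim m/n$, and every edge has $nP(e)\ge1/\zeta$.

By the inequalities of Chernoff and Markov, the following therefore holds outside an event of probability $0.03$. The first three bounds in (18) are satisfied, and the averaged linear and last terms total at most $\zeta/20$.

For the quadratic term, direct computation gives
$$\mathbb E(\xi_{i1}-\xi_{i3})^2=2\zeta,\qquad\mathbb E(\xi_{i1}-\xi_{i3})^4\le12\zeta^2+2\zeta^3.$$
So $U=M^{-1}\sum_i(\xi_{i1}-\xi_{i3})^2$ has mean $2\zeta$ and second moment at most $14\zeta^2$. The Paley–Zygmund inequality gives $\mathbb P(U\ge\zeta)\ge1/14$, which proves the claim. We now work on the event (18), which implies (5).

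*Step 2: the fully balanced table.* Here $P_n$ and $P$ have the same support. The minimizer $Q_\infty$ of $\mathrm{KL}(\cdot\|P_n)$ under both marginal constraints is therefore positive on that support. By Lagrange multipliers, $Q_\infty=e^{F_\infty}P_n$ with $F_\infty=\nabla f_\infty$. Let $t_i$ refer to $Q_\infty$, so that (17) holds with $\eta=0$.

Since $P(F_\infty)=Q_\infty(F_\infty)\ge0$, we have $\mathrm{KL}(P\|Q_\infty)\le\mathrm{KL}(P\|P_n)\lesssim m/n$. KL dominates the squared Hellinger distance, and restricting the latter to the main path gives $|t_0|/w\lesssim\sqrt{m/n}$. By (18) and Cauchy–Schwarz,
$$\sum_{e\text{ main}}|F_\infty(e)|\lesssim D\sqrt{m/n}\lesssim\sqrt\zeta.$$
The alternating sum of $F_\infty$ along every path equals $\kappa:=f_\infty(x_0)-f_\infty(y_0)$. In particular, $|\kappa|\lesssim\sqrt\zeta$. With $z_i=t_i/\epsilon$, side path $i$ gives
$$\Phi(z_i)=e^{\kappa/2}W_i,\qquad\Phi(z):=\frac{1+z}{\sqrt{1-z\epsilon/\beta}}.$$
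On $(-1,\beta/\epsilon)$, the function $\Phi$ is convex, with $\Phi(0)=1$, $\Phi'(0)\in[1,2]$, and $|\Phi(z)-1|\ge|z|$. Hence $|z_i|\le1/2$. It follows that $Q_\infty\asymp P$ on every edge and that $\operatorname{osc}f_\infty\lesssim1$.

Put $x=D^2\max(t_0,0)$. The main path gives
$$\kappa=(D+1)\log(1+t_0/w)-D\log(1-t_0/w)-Y_0\le O(x)+\zeta/40.$$
The average of the $z_i$ is $-D^2t_0$. Averaging the tangent bound $\Phi(z_i)\ge1+\Phi'(0)z_i$ and using (18),
$$1-2x\le e^{\kappa/2}(1-\zeta/20)\le\exp\big(O(x)-\zeta/40\big).$$
This forces $x\gtrsim\zeta$, that is, $t_0\gtrsim M/n$. Hence
$$(Q_\infty-P)(h)=(2D+1)t_0\gtrsim mD/n.\tag{19}$$

*Step 3: $k$ iterations suffice.* We use the standard argument for linear convergence with bounded potentials (see Carlier, 2022). Normalize $f_\infty(x_0)=0$. Each update of the potential is $1$-Lipschitz in supremum norm and fixes $f_\infty$. So $\|f_\ell-f_\infty\|_\infty\lesssim1$ for all $\ell$, and
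$$\Delta_\ell:=\mathrm{KL}(Q_\infty\|Q_\ell)=Q_\infty(\psi(F_\ell-F_\infty))\asymp\|F_\ell-F_\infty\|_2^2 .$$
Cauchy–Schwarz along each path gives $|f-f(x_0)|_\pi^2\lesssim D^2\|\nabla f\|_2^2$ for every $f$, because $(2D+1)/w$ and $\beta/\epsilon$ are both $O(D^2)$. For $\ell\ge1$, bounding KL by its symmetrization,
$$\Delta_\ell\le(Q_\infty-Q_\ell)(F_\infty-F_\ell)\lesssim\|d_{\ell+1}\|_2\,D\sqrt{\Delta_\ell}.$$
Thus $\Delta_\ell-\Delta_{\ell+1}=P(d_{\ell+1})\gtrsim\Delta_\ell/D^2$. Since $k/D^2\ge L^3$, we get $\Delta_k\lesssim e^{-cL^3}$. By Pinsker's inequality, $|(Q_k-Q_\infty)(h)|\le1/n$, which is negligible against (19). ∎

### E.3 Proof of Main Results

**Proof of Theorem 3.** Propositions 13 and 14 give $\mathrm{MSE}_k\ge2c\min\{1,m^2K/(n^2L^3)\}$, where $c>0$ does not depend on the large constant $C$. The hypotheses make this minimum at least $C/n$. Since $\sigma_k^2\le1$, taking $C\ge1/c$ completes the proof. ∎

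**Proof of Corollary 4.** The upper bound follows from Theorem 2 and $\mathrm{MSE}_k\le4$. For $n\le m^2K/(CL^3)$, the lower bound follows from Theorem 3. For larger $n$, the claimed rate is $1/n$ up to logarithms. Take $P$ uniform on $\{-1,1\}^2$ and $h(x,y)=xy$. Then $\sigma_k=1$, and Theorem 2 with two symbols gives $\mathrm{MSE}_k\gtrsim1/n$. ∎
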